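\documentclass[11pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\erf}{erf}

\title{Identifiability of Heterogeneous News Reaction:\\
A Direct Proof and an Inversion Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Persona-Trained Monte Carlo, agents whose news sensitivities $\eta$ have
law $Q$ generate the aggregate impact curve $A(z)=\E_Q[g(\eta z)]$. The main
theorem of \citet{ish26} says that, for a known odd response $g$, this curve
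reveals whether the agents differ, and that its behavior near the origin
determines $Q$.

We give a simpler proof under the same hypotheses. For odd $n$ and $t>0$, the
function $\erf\big((\eta/t)^n/n\big)$ is a series in odd powers of $\eta$, so
its mean can be read from $A$. As $n\to\infty$ it converges boundedly to the
indicator of $\{\eta>t\}$. This observation replaces the two auxiliary
measures, the Stone--Weierstrass theorem and the Riesz representation theorem
of the original proof. It also gives a formula for $Q((t,\infty))$ that holds
at every $t>0$, atoms included.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Persona-Trained Monte Carlo simulates a market of trading agents whose
behavioral parameters are drawn at random \citep{ish26frame}. One parameter is
the strength $\eta$ of an agent's reaction to news. The analyst sees only the
average reaction $A(z)$ to a shock of size $z$, and wants the law $Q$ of
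$\eta$. The central result of \citet{ish26}, Theorem~5 of that paper, answers
two questions about this problem. We reprove it as Theorem~\ref{thm:main}.

\emph{First, does the curve show that agents differ?} It does, because a
strictly concave function lies below its tangents, so averaging over a
nondegenerate $Q$ strictly lowers the response to a positive shock.

\emph{Second, does the curve determine $Q$?} Differentiation at the origin
gives the odd moments of $Q$, and the work lies in passing from these to the
measure. The original proof weights $Q$ by $\eta$ and pushes the result
forward by $\eta\mapsto\eta^2$, obtaining a full moment sequence. It then goes
from polynomials to continuous functions by Stone--Weierstrass, goes from
continuous functions to measures by Riesz, and undoes both transformations. We
go from odd powers to indicators of half-lines in one explicit limit.

\paragraph{What is and is not proved.}
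Both parts of the theorem are proved at full strength. The tools are calculus,
bounded convergence, and the fact that a distribution function determines its
law. No approximation theorem is used, and no uniqueness theorem for moments
or transforms. We also recover two supplements from the source, neither of
which the main proof needs: identification up to scale
(Corollary~\ref{cor:scale}) and the case of vanishing Taylor coefficients
(Appendix~\ref{app:muntz}). The source's other results are not revisited.

\paragraph{Honest positioning.}
The theorem is Ishbulatov's. Part~(i) was already elementary, and we only
shorten its tangent-line argument. The simplification is in part~(ii), where
we adapt the discontinuous factor of \citet{phragmen04}. Our contribution is
to choose a factor that needs only odd moments and has no exceptional point.
We are not aware of an earlier statement of the resulting
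formula~\eqref{eq:inversion}.

\section{Related work}
\label{sec:related}

\paragraph{Random-coefficient identification.}
Reading the moments of a latent coefficient from derivatives of a mixture at
the origin is an established method. \citet{fox12} use it for the
random-coefficients logit model, and \citet[Appendix~E]{li26} differentiate
mixtures of $\tanh$ to obtain odd moments. Identity~\eqref{eq:derivs} below is
the same step.

\paragraph{Inversion by discontinuous factors.}
The closest precedent is the Phragm\'en--Doetsch inversion of the Laplace
transform \citep[Section~2.3]{abhn11}. In our variables it rests on
$1-\exp(-(\eta/t)^n)\to\mathbf 1\{\eta>t\}$ for $\eta\ne t$. The binomial
inversion formula for moments on $[0,1]$ \citep[Chapter~VII]{feller71} obtains
a similar step function from the law of large numbers. Both formulas call for
even moments, which the derivatives of $A$ do not supply, and both return the
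distribution function only at its continuity points.

\paragraph{Sparse sets of moments.}
The source handles vanishing coefficients by citing M\"untz's theorem. The
direct argument in Appendix~\ref{app:muntz} uses convolutions of exponential
densities, an idea found in \citet{hw49} and \citet{feller68}. See
\citet{baeumer03} for Laplace inversion from values on a M\"untz set.

\section{Formal setup}
\label{sec:setup}

We keep the assumptions of the source, with their labels.
\begin{itemize}
\item[\textbf{(G1)}] The response $g\in C^2(\R)$ is odd and bounded, with
$g'(0)>0$ and $g''(x)<0$ for $x>0$. For some $r>0$ it has an expansion
$g(x)=\sum_{j\ge0}b_jx^{2j+1}$ on $(-r,r)$.
\item[\textbf{(G2)}] Every $b_j$ is nonzero. Equivalently, $g^{(k)}(0)\ne0$
for all odd $k$.
\item[\textbf{(Q1)}] The sensitivity $\eta$ has positive mean, and its law $Q$
is carried by a bounded interval $[0,\bar\eta]$.
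\end{itemize}
Write
\[
A(z)=A_Q(z)=\E_Q[g(\eta z)],\qquad m_k=\E_Q[\eta^k].
\]
A population is \emph{homogeneous} if its law is a point mass $\delta_c$ with
$c\ge0$. Its curve is then $g(cz)$.

We use the error function
\begin{equation}
\erf(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-u^2}\,du=\sum_{j\ge0}c_jx^{2j+1},
\qquad c_j=\frac{2}{\sqrt\pi}\,\frac{(-1)^j}{j!\,(2j+1)}.
\label{eq:erf}
\end{equation}
It increases from $0$ to $1$ on $[0,\infty)$, and its series converges
uniformly on bounded intervals.

\section{Identifiability of heterogeneous news reaction}
\label{sec:identification}

\subsection{Detectability and identifiability}

\begin{theorem}[The impact curve determines the sensitivity law]
\label{thm:main}
Let (G1) and (Q1) hold.
\begin{enumerate}
\item[(i)] (\emph{Detectability.}) If $\Var_Q(\eta)>0$, then $A(z)<g(m_1z)$
for all $z>0$, and $A$ is not the curve of any homogeneous population. Thus
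$A$ determines whether $\Var_Q(\eta)=0$.
\item[(ii)] (\emph{Identifiability.}) If (G2) also holds, the values of $A$ on
any neighborhood of $0$ determine $Q$, including $Q(\{0\})$. Explicitly,
$m_k=A^{(k)}(0)/g^{(k)}(0)$ for odd $k$, and for every $t>0$
\begin{equation}
Q\big((t,\infty)\big)
=\lim_{\substack{n\to\infty\\ n\text{ odd}}}\;
\sum_{j\ge0}\frac{c_j\,m_{n(2j+1)}}{(n\,t^n)^{2j+1}} .
\label{eq:inversion}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Each derivative $\partial_z^k\,g(\eta z)=\eta^kg^{(k)}(\eta z)$ is bounded on
$0\le\eta\le\bar\eta$, $|z|\le r/(2\bar\eta)$. We may therefore differentiate
under the expectation, which gives
\begin{equation}
A^{(k)}(0)=g^{(k)}(0)\,m_k\qquad(k\ge1).
\label{eq:derivs}
\end{equation}

(i) Fix $z>0$. Since $g'$ is strictly decreasing on $[0,\infty)$, the mean
value theorem gives
\[
g(\eta z)\le g(m_1z)+z\,g'(m_1z)\,(\eta-m_1),
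\]
with equality only at $\eta=m_1$. If $\Var_Q(\eta)>0$, taking expectations
yields $A(z)<g(m_1z)$. An identity $A(z)\equiv g(cz)$ would force $c=m_1$, by
\eqref{eq:derivs} with $k=1$, and so contradict this inequality.

(ii) By \eqref{eq:derivs} and (G2), $m_k=A^{(k)}(0)/g^{(k)}(0)$ for odd $k$.
Fix $t>0$. As $n\to\infty$, the ratio $(\eta/t)^n/n$ tends to $0$ if
$0\le\eta\le t$ and to $\infty$ if $\eta>t$. By bounded convergence,
\[
Q\big((t,\infty)\big)
=\lim_{n\to\infty}\E_Q\Big[\erf\Big(\frac{\eta^n}{n\,t^n}\Big)\Big].
\]
For each fixed $n$ the argument of $\erf$ is bounded, so \eqref{eq:erf} can be
integrated term by term. This gives \eqref{eq:inversion}. When $n$ is odd,
every index $n(2j+1)$ is odd, so the right side of \eqref{eq:inversion} is
determined by $A$ near $0$. Hence so is the distribution function of $Q$ at
every $t>0$, and, letting $t\downarrow0$, at $t=0$.
\end{proof}

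\begin{remark}[What part (ii) uses]
\label{rem:uses}
The proof needs only that $g$ be $C^\infty$ near $0$ with nonzero odd
derivatives at $0$. Analyticity plays no role. Finitely many of those
derivatives may even vanish, since the $n$th sum in \eqref{eq:inversion}
involves only moments of order at least $n$. The formula does not contain
$\bar\eta$, so the support bound need not be known.
\end{remark}

\subsection{A curve known only up to scale}

Because the inversion is linear in $A$, it also yields Corollary~5.1 of the
source.

\begin{corollary}[Identification of the reacting agents]
\label{cor:scale}
Let (G1) and (G2) hold, and let $Q$ and $Q'$ satisfy (Q1). If
$A_{Q'}=\kappa A_Q$ near $0$ for some $\kappa>0$, then $Q'=\kappa Q$ on
$(0,\infty)$, and so $Q'(\cdot\mid\eta>0)=Q(\cdot\mid\eta>0)$. For $c>0$, the
curve $A_Q$ is proportional to $g(c\,\cdot)$ near $0$ exactly when
$Q(\cdot\mid\eta>0)=\delta_c$.
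\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(ii) gives $Q'((t,\infty))=\kappa\,Q((t,\infty))$ for
all $t>0$, which is the first claim. If $A_Q$ is proportional to
$g(c\,\cdot)$, the factor is positive because both slopes at $0$ are, and the
first claim applies with $Q'=\delta_c$. Conversely, if
$Q(\cdot\mid\eta>0)=\delta_c$, then $A_Q(z)=Q(\{c\})\,g(cz)$ because $g(0)=0$.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

\paragraph{Why the proof is shorter.}
The original argument alters the measure so that the known moments form a full
sequence, and then approximates every continuous function uniformly. Neither
step is necessary. A composition of odd functions is odd, so test functions
can be built from the known moments alone. Half-lines already determine a law,
so only step functions need approximating, and only pointwise. The factor
$1/n$ settles the value at the jump, which removes any separate treatment of
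atoms.

\paragraph{Open problems.}
Formula~\eqref{eq:inversion} uses derivatives of all orders in an alternating
series, and we make no claim that it is stable under noise. The source's
question about optimal nonparametric rates for estimating $Q$ is not answered
here.

\section{Conclusion}

The identification theorem follows from a tangent-line inequality,
differentiation at the origin, and the limit
$\erf\big((\eta/t)^n/n\big)\to\mathbf 1\{\eta>t\}$. The first detects
heterogeneity, and the other two express the sensitivity distribution
explicitly in terms of the impact curve.

\appendix

\section{Responses with infinitely many vanishing coefficients}
\label{app:muntz}

Remark~6 of the source weakens (G2) by appeal to M\"untz's theorem. This
extension is not part of Theorem~\ref{thm:main}, but it too can be proved by
approximating a step function.

\begin{proposition}[Sparse coefficients]
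Let (G1) and (Q1) hold, and put $I=\{k\ge1:g^{(k)}(0)\ne0\}$. If
$\sum_{k\in I}1/k=\infty$, then $A$ near $0$ determines $Q$.
\end{proposition}

\begin{proof}
Suppose $Q$ and $Q'$ have the same curve near $0$. By \eqref{eq:derivs} their
moments agree at all orders $k\in I$. A common rescaling preserves this, so
assume both laws are carried by $[0,1]$. Fix $t\in(0,1)$ that is an atom of
neither.

Since the series diverges, for each $N\ge1$ there is a finite set
$S_N\subset I\cap[N,\infty)$ with
\[
\log(1/t)\le\sum_{k\in S_N}\frac1k\le\log(1/t)+\frac1N .
\]
Let $T_N$ be a sum of independent exponential variables, one of rate $k$ for
each $k\in S_N$. Its mean is the displayed sum, and its variance is at most
$\sum_{k\ge N}k^{-2}$. By Chebyshev's inequality, $e^{-T_N}\to t$ in
probability. Hence
\[
p_N(x):=\Prob\big(e^{-T_N}<x\big)\longrightarrow\mathbf 1\{x>t\}
\qquad(x\in[0,1],\ x\ne t).
\]
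For $k\ne l$, the convolution of $e^{-ku}$ and $e^{-lu}$ on $[0,\infty)$ is
$(e^{-ku}-e^{-lu})/(l-k)$. By induction, the density of $T_N$ is a linear
combination of the $e^{-ku}$ with $k\in S_N$. Integrating over $u>\log(1/x)$
shows that on $(0,1]$ the function $p_N$ is a linear combination of the $x^k$
with $k\in S_N$. This also holds at $x=0$, where both sides vanish.

Thus $\E_Q[p_N(\eta)]=\E_{Q'}[p_N(\eta)]$, and bounded convergence gives
$Q((t,1])=Q'((t,1])$. The admissible $t$ are dense in $(0,1)$, so
right-continuity gives $Q=Q'$.
\end{proof}

\end{document}
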